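# An Integral Upper Bound for Networks with a Frozen Output Layer

Claude

*Autonomous unpublished manuscript*

One-hidden-layer networks are studied whose output weights are fixed before the target function is known. For integrals of hidden units over a path-connected parameter set, upper bounds are proved on the error that remains after tuning the hidden parameters and one coefficient, such as an output bias. In every Banach space, and for every dictionary with polynomial covering numbers, freezing the output layer costs at most logarithmic factors compared with adjustable weights of polynomial size. Entropy rates in Hilbert spaces and the known rates for smoothly parameterized dictionaries are attained without logarithms. Perceptron networks are treated as examples.

## 1 Introduction

A network with infinitely many hidden units is an integral, and a finite network approximating it is a quadrature formula. Such a formula has two kinds of parameters, its nodes and its weights. This letter asks how much accuracy is owed to the freedom to choose the weights.

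The theorem of Maurey (see Pisier, 1981), Jones (1992), and Barron (1993) gives the rate $n^{-1/2}$ in Hilbert spaces. Donahue, Gurvits, Darken, and Sontag (1997) treated $\mathcal L^q$-spaces. Kainen and Kůrková (2009) proved that the variational norm of an infinite network is at most the $\mathcal L^1$-norm of its output-weight function $w$. For units of norm at most $s_\Phi$ in a Hilbert space, they deduced that $n$ units give error at most $s_\Phi\|w\|_{\mathcal L^1}n^{-1/2}$, with an analogous bound for $1<q<\infty$. Kůrková (2012) weakened the assumptions.

Faster rates are now known. Makovoz (1996) exploited compactness of the dictionary, and Siegel and Xu (2024) smoothness of its parameterization. In Hilbert spaces, Li and Siegel (2024) bounded the error by the entropy numbers of the symmetric convex hull of the dictionary. Siegel (2025) obtained the optimal exponents for powers of the rectifier in the uniform norm.

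Maurey's argument yields output weights of equal magnitude, whereas these improvements adapt the weights to the target. Discrepancy theory retains equal weights in some cases where the rate is slower than $1/n$ (Matoušek, 1995, 1996), and Siegel (2025) asks about the remaining cases for zonoids. Rounding a weight to a multiple of $1/n$ already costs order $1/n$, so faster rates need another mechanism. Noise shaping provides one for particular expansions (Daubechies & DeVore, 2003; Güntürk & Li, 2021).

The work closest in method concerns designs, which are equal-weight quadratures exact on a finite-dimensional space. Seymour and Zaslavsky (1984) proved their existence on path-connected spaces, and Kane (2015) bounded their size. Optimal orders are known on spheres (Bondarenko, Radchenko, & Viazovska, 2013) and, with prescribed weights, on manifolds (Ehler, Etayo, Gariboldi, Gigante, & Peter, 2021).

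Here we strengthen the bound of Kainen and Kůrková in two respects at once. The Maurey rate is replaced by a rate that reflects the dictionary and can be arbitrarily fast. The output weights are prescribed in advance, and they need only be small and have enough mass of both signs. Apart from continuity of the units in their parameters, the added assumption is that the parameter set is path-connected. Our first theorem holds in all Banach spaces, including $\mathcal L^1$ and spaces with the supremum norm, for which Kainen and Kůrková give no rate. To our knowledge, no general bound of this kind was available for prescribed output weights.

Section 2 fixes notation and describes the method. Section 3 recalls the estimate of the variational norm and constructs sparse convex combinations. Section 4 proves the main bounds, section 5 specializes them to perceptrons, and section 6 states what remains open. The appendix lists the standard facts used.

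## 2 Outline of the Approach

Let $\mathcal X$ be a real Banach space and let $\Phi:Y\to\mathcal X$ assign to each parameter the function computed by a hidden unit, $\Phi(y)=\phi(\cdot,y)$. Put
$$s_\Phi:=\sup_{y\in Y}\|\Phi(y)\|,\qquad K:=\operatorname{cl}\operatorname{conv}\bigl(\Phi(Y)\cup-\Phi(Y)\bigr).$$
The variational norm $\|f\|_{\Phi(Y)}$ is the Minkowski functional of $K$. We write $\|f-A\|$ for the distance from $f$ to a set $A$, and $\operatorname{span}_nG$ for the linear combinations of $n$ elements of $G$. An $\varepsilon$-net of a set is a subset within distance $\varepsilon$ of each of its points. Our targets are the functions
$$f(x)=\int_Y w(y)\phi(x,y)\,d\mu(y). \tag{2.1}$$

Fix a base point $y_0\in Y$. For $c\in\mathbb R^n$, the networks with *frozen output layer* $c$ form the set
$$\operatorname{net}_c\Phi:=\Bigl\{\beta\,\Phi(y_0)+\sum_{i=1}^n c_i\Phi(y_i)\ \Big|\ y_1,\dots,y_n\in Y,\ \beta\in\mathbb R\Bigr\}.$$
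This is a subset of $\operatorname{span}_{n+1}\Phi(Y)$. If $\Phi(y_0)$ is a constant function, the first term is an output bias. If $\Phi(y_0)=0$, no output weight is adjustable.

Let $P(c)$ be the sum of the positive $c_i$, and let $Q(c):=P(-c)$. For $W,m>0$, we call $c$ *$(W,m)$-balanced* if
$$P(c)\ge3W,\qquad Q(c)\ge 3W,\qquad \max_i|c_i|\le W/m.$$
For even $n$, the weights $c_i=(-1)^i\,6W/n$ are $(W,n/6)$-balanced. By Hoeffding's inequality, independent weights uniform on $[-16W/n,16W/n]$ are $(W,n/16)$-balanced with probability at least $1-2e^{-n/128}$. Thus $m$ should be read as a fixed fraction of the number of units. One balanced layer will serve all functions 2.1 with $\|w\|_{\mathcal L^1}\le W$.

The proofs start from a combination of few units with free weights. Each free weight is imitated by stacking frozen units at the same parameter. Few frozen units fail to fit exactly, and these are placed on paths in $Y$. The resulting rounding error has small variational norm, so it can be subtracted from the target beforehand. This changes the sparse combination, and with it the rounding error. A fixed-point theorem resolves the circularity. The use of paths and a topological existence argument is modeled on Kane (2015).

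## 3 Variational Norm and Sparse Convex Combinations

The integral representation enters through the following known estimate (Kainen & Kůrková, 2009; Kůrková, 2012).

**Theorem 1.** *Let $\mu$ be a $\sigma$-finite Borel measure on $Y\subseteq\mathbb R^p$, let $w\in\mathcal L^1(Y,\mu)$, and let $\Phi:Y\to\mathcal X$ be bounded and continuous. Suppose that $\mathcal X$ is a function space with bounded evaluation functionals, or that $\mathcal X=\mathcal L^q(\Omega,\rho)$ with $1\le q<\infty$, $\rho$ $\sigma$-finite, and $\phi$ jointly measurable. Then the function 2.1 satisfies $\|f\|_{\Phi(Y)}\le\|w\|_{\mathcal L^1(Y,\mu)}$.*

Indeed, $w\Phi$ is Bochner integrable, and its integral is $f$ by evaluation or by Fubini's theorem. Hence $|F(f)|\le\|w\|_{\mathcal L^1}\sup_y|F(\Phi(y))|$ for all $F\in\mathcal X^*$, and the Hahn-Banach theorem applies.

Our fixed-point argument needs sparse approximants that form a convex set for each target. We obtain them as minimizers of a convex function. Let $(g_j)_{j\in A}$ be a finite nonempty family in $\mathcal X$, let $\Delta$ be the simplex of probability vectors on $A$, and put $g(a):=\sum_ja_jg_j$. Numbers $(h_j)_{j\in A}$ are called *$k$-sparsifying costs* if, for every $x\in\mathcal X$, every minimizer over $\Delta$ of
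$$a\mapsto\|g(a)-x\|+\sum_{j\in A}h_ja_j \tag{3.1}$$
has at most $k$ nonzero coordinates.

The next lemma derives such costs from metric entropy. Its halving step is a version, with a margin, of the $\varepsilon$-net theorem of Haussler and Welzl (1987).

**Lemma 1.** *Suppose that $g(\Delta)$ is covered by at most $2^H$ balls of radius $\varepsilon>0$, where $H\ge1$. Let $\Lambda=\log_2(2|A|)$. Then there are $13H\Lambda^2$-sparsifying costs with values in $[0,9\varepsilon(\Lambda-1)]$.*

**Proof.** Call two subsets of $A$ *far* if the convex hulls of the corresponding vectors are at distance greater than $8\varepsilon$. The empty set is far from every set. Call $J\subseteq B\subseteq A$ *isolated in $B$* if $J$ and $B\setminus J$ are far.

We first count the isolated subsets of a fixed $B$. Suppose that they shatter a set of $2t$ indices, and arrange these indices in $t$ pairs. Each of the $2^t$ choices of one index per pair has a centroid in $g(\Delta)$. If two choices $S,S'$ differ in $D\ge1$ pairs, then $S\setminus S'$ and $S'\setminus S$ are far, by shattering. So the centroids of $S$ and $S'$ are more than $8\varepsilon D/t$ apart.

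Choices whose centroids lie in one covering ball therefore differ in fewer than $t/4$ pairs. By fact A1, each ball accounts for at most $2^{0.812t}$ choices, whence $t\le5.4H$. Every shattered set thus has at most $10.8H+1\le12H$ elements. By fact A2, $B$ has at most $2^{12H\Lambda}$ isolated subsets.

Next put $\ell=\lfloor12H\Lambda\rfloor+2$ and fix a nonempty $U\subseteq A$. Call $U'\subseteq U$ *bad* if it is far from some $\ell$-element set $J\subseteq U\setminus U'$. Choose one such $J$ for each bad $U'$. Every $J'\subseteq J$ is isolated in $U'\cup J'$, and the map $(U',J')\mapsto(U'\cup J',J')$ is injective. Hence the number of bad sets is at most
$$2^{-\ell}\,2^{|U|}\,2^{12H\Lambda}<2^{|U|-1}.$$
At least $2^{|U|-1}$ subsets of $U$ have at most $|U|/2$ elements, so one of them is not bad.

Iteration gives $A=A_0\supset A_1\supset\dots\supset A_R=\emptyset$, with $R\le\Lambda$, such that $A_{i+1}$ is not bad in $A_i$. Define
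$$h_j=9\varepsilon(R-1-i)\qquad\text{for } j\in A_i\setminus A_{i+1}.$$

Suppose that the support of a minimizer $a$ of 3.1 contains an $\ell$-element set $J\subseteq A_i\setminus A_{i+1}$. Since $J$ and $A_{i+1}$ are not far, there are probability vectors $v$ on $J$ and $v'$ on $A_{i+1}$ with $\|g(v)-g(v')\|\le8\varepsilon$. For small $t>0$, the vector $a+t(v'-v)$ lies in $\Delta$. Passing to it raises the norm in 3.1 by at most $8\varepsilon t$ and lowers the cost by at least $9\varepsilon t$, a contradiction. So the support has at most $R(\ell-1)\le13H\Lambda^2$ elements. ∎

## 4 Upper Bounds for a Frozen Output Layer

Both main theorems, and their corollaries, use the following conditions:

- (i) $Y$ is a path-connected topological space, and $\Phi:Y\to\mathcal X$ is bounded and continuous.
- (ii) $\|f\|_{\Phi(Y)}\le W$. In the setting of theorem 1, this holds whenever $\|w\|_{\mathcal L^1(Y,\mu)}\le W$.
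- (iii) $c$ is $(W,m)$-balanced.

The first theorem assumes nothing about the norm.

**Theorem 2.** *Let conditions i–iii hold and let $\varepsilon>0$. Suppose that $\Phi(Y)$ has an $\varepsilon$-net of $N$ elements and that $K$ is covered by at most $2^H$ balls of radius $\varepsilon$, where $H\ge1$. If $m\ge26H\log_2^2(4N)$, then*
$$\|f-\operatorname{net}_c\Phi\|\le36\,W\varepsilon\log_2(4N).$$

The second theorem has no logarithms and takes the geometry of $\mathcal X$ into account. Let $r\in[1,2]$ and $T$ be such that
$$\mathbb E\Bigl\|\sum_j(X_j-\mathbb EX_j)\Bigr\|^r\le T^r\sum_j\mathbb E\|X_j\|^r \tag{4.1}$$
for all finite families of independent, finitely valued random elements of $\mathcal X$. Every Banach space admits $r=1$ and $T=2$. Hilbert spaces admit $r=2$ and $T=1$. By symmetrization and Khintchine's inequality, $\mathcal L^q$ with $q<\infty$ admits $r=\min(q,2)$ and $T=2\max(1,\sqrt{q-1})$.

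Write $\|\nu\|$ for the total variation of a signed measure. Call $\Phi$ *$(k,\delta)$-flat* on $Z\subseteq Y$ if there is a continuous $u:Z\to\mathbb R^k$ such that
$$\Bigl\|\int\Phi\,d\nu\Bigr\|\le\delta\|\nu\|$$
for all finitely supported $\nu$ on $Z$ with $\nu(Z)=0$ and $\int u\,d\nu=0$. A sufficient condition is that, for some $g_0,\dots,g_k\in\mathcal X$,
$$\Bigl\|\Phi(y)-g_0-\sum_{i=1}^ku_i(y)g_i\Bigr\|\le\delta\qquad\text{for all }y\in Z. \tag{4.2}$$
In particular, $\Phi$ is always $(0,s_\Phi)$-flat.

A *chain* is a sequence $Y_1,\dots,Y_N$ of path-connected sets covering $Y$, in which consecutive sets intersect and $y_0\in Y_N$. Repetitions are allowed.

**Theorem 3.** *Let conditions i–iii and inequality 4.1 hold. Suppose that $\Phi$ is $(k,\delta)$-flat on each member of a chain of length $N$. If $m\ge4(k+4)N$, then*
$$\|f-\operatorname{net}_c\Phi\|\le20\,T\,W\delta\Bigl(\frac{k+4}{m}\Bigr)^{1-1/r}.$$

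The case $N=1$, $k=0$ contains the rates of Kainen and Kůrková (2009) up to constant factors. This is so even for a disconnected dictionary $G$. Take $Y=\{tg\mid 0\le t\le1,\ g\in G\}$, let $\Phi$ be the inclusion, and let $y_0=0$. Then $\operatorname{net}_c\Phi\subseteq\operatorname{span}_nG$.

The two proofs share the following step.

**Lemma 2.** *Let $Y$ be path-connected, let $\Psi:Y\to\mathcal X$ be continuous with $\Psi(y_0)=0$, and let $K_0=\operatorname{cl}\operatorname{conv}(\Psi(Y)\cup-\Psi(Y))$. Let $g_j=\pm\Psi(z_j)$, $j\in A$, be a finite family that has $k$-sparsifying costs in $[0,\theta]$. Suppose that every point of $K_0$ is within $\eta$ of $g(\Delta)$. Let $f_0\in VK_0$ with $V\ge0$, let $c_*>0$, and let $c\in\mathbb R^n$ satisfy*
$$\max_i|c_i|\le c_*,\qquad \min(P(c),Q(c))\ge M:=V+2kc_*.$$
*Then there are $y_1,\dots,y_n\in Y$ with*
$$\Bigl\|f_0-\sum_ic_i\Psi(y_i)\Bigr\|\le M(\eta+\theta).$$

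**Proof.** Let $a\in\Delta$. For the indices with $c_i>0$, lay intervals $I_i$ of lengths $c_i$ end to end, starting at $0$. For the indices $j$ carrying the plus sign, lay intervals $J_j(a)$ of lengths $Ma_j$ end to end in a fixed order, also starting at $0$. Do the same on a second line for the negative $c_i$, with lengths $|c_i|$, and the indices $j$ carrying the minus sign.

Put $p_{ij}(a)=|I_i\cap J_j(a)|/|c_i|$ for intervals on the same line, and $p_{ij}(a)=0$ in all other cases. These functions are continuous. Since $M\le\min(P(c),Q(c))$, they satisfy
$$\sum_jp_{ij}(a)\le1,\qquad\sum_i|c_i|p_{ij}(a)=Ma_j.$$

Choose paths $\gamma_j:[0,1]\to Y$ from $y_0$ to $z_j$. If $p_{ij}(a)>1/2$ for some $j$, necessarily unique, set $y_i(a)=\gamma_j(2p_{ij}(a)-1)$. Otherwise set $y_i(a)=y_0$. The formulas agree at the value $1/2$, so $y_i$ is continuous on $\Delta$. So is the rounding error
$$\xi(a):=\sum_ic_i\Psi(y_i(a))-Mg(a)=\sum_ic_i\Bigl[\Psi(y_i(a))-\sum_jp_{ij}(a)\Psi(z_j)\Bigr].$$

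Each bracket lies in $2K_0$. It vanishes if $I_i$ lies inside one $J_j(a)$ on its line, or beyond all of them. Otherwise the interior of $I_i$ contains the right endpoint of some $J_j(a)$ with $a_j>0$. Therefore
$$\xi(a)\in2kc_*K_0\quad\text{whenever $a$ has at most $k$ nonzero coordinates.} \tag{4.3}$$

Put $x(a)=(f_0-\xi(a))/M$, and let $S(a)\subseteq\Delta$ be the set of minimizers of 3.1 for the target $x(a)$. These sets are nonempty and convex, and $S$ has closed graph. By fact A3, there is $a\in S(a)$.

This $a$ has at most $k$ nonzero coordinates, so $x(a)\in K_0$ by relation 4.3. Hence some $a'\in\Delta$ has $\|g(a')-x(a)\|\le\eta$. Comparing $a$ with $a'$ in 3.1 gives $\|g(a)-x(a)\|\le\eta+\theta$. It remains to note that
$$\sum_ic_i\Psi(y_i(a))-f_0=M\bigl(g(a)-x(a)\bigr).\qquad∎$$

**Proof of Theorem 2.** Let $\Psi=\Phi-\Phi(y_0)$, so that $K_0\subseteq2K$. The function $f$ is a limit of combinations of units whose coefficients have absolute sum at most $W$. Along a subsequence, the signed sums of these coefficients converge to some $\beta_0$. Then $f_0:=f-\beta_0\Phi(y_0)$ lies in $WK_0$.

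Let $\Phi(z_1),\dots,\Phi(z_N)$ be the $\varepsilon$-net, and take the family of the $2N$ vectors $\pm\Psi(z_j)$. Every point of $K_0$ is within $\varepsilon$ of its convex hull, and this hull is covered by at most $2^H$ balls of radius $2\varepsilon$. With $\Lambda=\log_2(4N)$, lemma 1 supplies $13H\Lambda^2$-sparsifying costs in $[0,18\varepsilon(\Lambda-1)]$.

Apply lemma 2 with $V=W$ and $c_*=W/m$. Here $M=W+26H\Lambda^2W/m\le2W$, so we obtain points $y_i$ with
$$\Bigl\|f-\Bigl(\beta_0-\sum_ic_i\Bigr)\Phi(y_0)-\sum_ic_i\Phi(y_i)\Bigr\|\le2W\bigl(\varepsilon+18\varepsilon(\Lambda-1)\bigr)\le36W\varepsilon\Lambda.\qquad∎$$

Theorem 3 needs an exact version of lemma 2 in finite dimensions. It is an analog, for signed and unequal weights, of the bound of Kane (2015) for designs.

**Lemma 3.** *Let $Z$ be path-connected, let $u:Z\to\mathbb R^k$ be continuous, and let $\nu$ be a finitely supported signed measure on $Z$. Suppose that $c_*>0$ and*
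$$\max_i|c_i|\le c_*,\qquad\sum_ic_i=\nu(Z),\qquad\min(P(c),Q(c))\ge\|\nu\|+2(k+1)c_*.$$
*Then there are $y_i\in Z$ with $\sum_ic_iu(y_i)=\int u\,d\nu$.*

**Proof.** Fix $z\in Z$. Replacing $Z$ by a finite union of paths from $z$ that contains the support of $\nu$, we may assume that $Z$ is compact. Let $\Psi=u-u(z)$ and $f_0=\int\Psi\,d\nu$. Given $\eta>0$, take a finite $\eta$-net $(g_j)_{j\in A}$ of $\Psi(Z)\cup-\Psi(Z)$.

On each set of $k+2$ indices, fix a nonzero vector $v$ with $\sum v_j=0$ and $\sum v_jg_j=0$. Choose $h\in[0,\eta]^A$ orthogonal to none of these finitely many vectors. These costs are $(k+1)$-sparsifying: if the support of $a$ contains $k+2$ indices, a small move along the corresponding $v$ or $-v$ lowers 3.1.

By lemma 2 with base point $z$, the distance from $f_0$ to the compact set $\{\sum_ic_i\Psi(y_i)\mid y_i\in Z\}$ is at most $2\eta(\|\nu\|+2(k+1)c_*)$. As $\eta$ is arbitrary, $f_0$ belongs to this set. Adding $u(z)\sum_ic_i=u(z)\nu(Z)$ completes the proof. ∎

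We now match moments locally and let independent errors cancel. This scheme goes back to Bourgain and Lindenstrauss (1988) and appears in Makovoz (1996) and Siegel and Xu (2024). Frozen weights require two further steps. Mass that a group of units cannot match is carried along the chain, and each group is made unbiased by matching one extra moment.

**Proof of Theorem 3.** By density, we may assume that $f=\int\Phi\,d\nu$ with $\nu$ finitely supported and $\|\nu\|\le W$. Put $c_*=W/m$ and $\tau=4(k+4)c_*$, so that $N\le W/\tau$.

Assign each atom of $\nu$ to one member of the chain that contains it. Divide the measure assigned to each member into the least positive number of equal parts of total variation at most $\tau$. Listing the parts in the order of the chain gives
$$\nu=\sum_{j=1}^R\nu_j,\qquad\sum_j\|\nu_j\|\le W,\qquad R\le N+W/\tau\le2W/\tau.$$
Let $Z_j$ be the member carrying $\nu_j$. Choose $z_j\in Z_j\cap Z_{j+1}$ for $1\le j<R$, any $z_0\in Z_1$, and $z_R=y_0$.

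We construct disjoint sets $B_j$ of indices of $c$ and numbers $t_j$ with $|t_j|\le c_*$, starting from $t_0=0$. At step $j$, put
$$s_j=\nu_j(Y)+t_{j-1},\qquad L_j=\|\nu_j\|+(2k+6)c_*.$$
Collect unused positive weights until their sum $P_j$ first reaches $L_j+\max(s_j,0)$. Collect unused negative weights until their absolute sum $Q_j$ first reaches $L_j+\max(-s_j,0)$. Let $B_j$ be the set of collected indices, and put $t_j=s_j-(P_j-Q_j)$. Each overshoot is less than $c_*$, so $|t_j|\le c_*$ and
$$P_j,\,Q_j\le2\|\nu_j\|+\tau/2.$$
These bounds add up to at most $2W+R\tau/2\le3W$, so the weights do not run out.

Obtain $\nu_j'$ from $\nu_j$ by adding mass $t_{j-1}$ at $z_{j-1}$ and mass $-t_j$ at $z_j$. Then $\nu'_j$ is supported in $Z_j$, and
$$\nu_j'(Z_j)=\sum_{i\in B_j}c_i,\qquad\min(P_j,Q_j)\ge\|\nu_j'\|+2(k+2)c_*. \tag{4.4}$$
Moreover, $\sum_j\nu_j'$ differs from $\nu$ only by a mass at $y_0$.

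Let $u:Z_j\to\mathbb R^k$ be the map given by flatness. Let $E_j$ be the set of vectors
$$\sum_{i\in B_j}c_i\Phi(y_i)-\int\Phi\,d\nu_j',\qquad\text{where } y_i\in Z_j\ \text{ and }\sum_{i\in B_j}c_iu(y_i)=\int u\,d\nu_j'.$$
By flatness, each has norm at most $\delta(P_j+Q_j+\|\nu_j'\|)\le7\tau\delta$.

For any $F\in\mathcal X^*$, relations 4.4 allow us to apply lemma 3 to the map $(u,F\circ\Phi)$ into $\mathbb R^{k+1}$. So $F$ vanishes at some point of $E_j$. By the Hahn-Banach theorem, $0\in\operatorname{cl}\operatorname{conv}E_j$.

Consequently, for every $\eta>0$ there are independent, finitely valued random elements $X_j\in E_j$ with $\sum_j\|\mathbb EX_j\|\le\eta$. By inequality 4.1, some realization satisfies
$$\Bigl\|\sum_jX_j\Bigr\|\le7T\tau\delta\Bigl(\frac{2W}{\tau}\Bigr)^{1/r}+\eta\le20\,TW\delta\Bigl(\frac{k+4}{m}\Bigr)^{1-1/r}+\eta,$$
because $7\cdot2^{2-1/r}<20$. Place the unused units at $y_0$. For a suitable $\beta$, the resulting network differs from $f$ by exactly $\sum_jX_j$. Letting $\eta\to0$ finishes the proof. ∎

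Our first corollary transfers any approximation bound on $K$ from adjustable to frozen output weights. Its assumption on nets holds, for instance, when $\Phi$ is Hölder continuous on a bounded subset of $\mathbb R^p$.

**Corollary 1.** *Let conditions i–iii hold. Suppose that, for some $D\ge1$ and all $0<t\le1/2$, the set $\Phi(Y)$ has a $t$-net of at most $t^{-D}$ elements. Let $0<\varepsilon\le1/2$ and $j\ge1$. Suppose that every element of $K$ is within $\varepsilon$ of a combination of $j$ units whose coefficients have absolute sum at most $\varepsilon^{-D}$. Then*
$$\|f-\operatorname{net}_c\Phi\|\le CW\varepsilon\log(1/\varepsilon)\qquad\text{whenever } m\ge Cj\log^3(1/\varepsilon),$$
*where $C$ depends only on $D$ and $s_\Phi$.*

**Proof.** Move the $j$ units to an $\varepsilon^{D+1}$-net of $\Phi(Y)$. Move the coefficient vector to an $\varepsilon$-net of the $\ell_1^j$-ball of radius $\varepsilon^{-D}$, which can be taken to have at most $(3\varepsilon^{-D-1})^j$ elements. This covers $K$ by at most $2^H$ balls of radius $(2+s_\Phi)\varepsilon$, with $H=O(j\log(1/\varepsilon))$. Apply theorem 2 with this radius. ∎

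Thus a rate $j^{-\alpha}$ on $K$ with polynomially bounded output weights becomes the rate $m^{-\alpha}(\log m)^{3\alpha+1}$ with any balanced frozen layer. Conversely, networks with $c_i=(-1)^i6/n$ that approximate elements of $K$ have bounded output weights, since the term $\beta\Phi(y_0)$ is then bounded too. So for these dictionaries, in every norm, *the optimal exponents for frozen and for polynomially bounded adjustable output weights are equal*.

The next corollary attains the power rates that follow from Li and Siegel (2024), whose output weights are unrestricted. It needs no assumption on nets of $\Phi(Y)$. The passage from entropy to sections of small diameter is a standard Gaussian argument (see Pajor & Tomczak-Jaegermann, 1986; Carl, Kyrezi, & Pajor, 1999).

**Corollary 2.** *Let conditions i–iii hold in a Hilbert space, and let $\alpha>1/2$. Suppose that, for every integer $j\ge1$, the set $K$ is covered by $2^j$ balls of radius $Bj^{-\alpha}$. Then for $m\ge48$,*
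$$\|f-\operatorname{net}_c\Phi\|\le C_\alpha BWm^{-\alpha}.$$

**Proof.** Let $j=\lfloor m/48\rfloor$ and $k=8j$. Let $\Pi$ be the orthogonal projection onto the span of the centers of the $j$th cover. Then $\|x-\Pi x\|\le Bj^{-\alpha}$ on $K$. For $i\ge0$, let $S_i$ consist of the projections of the centers of the cover with index $2^ij$.

Let $\Gamma$ map the range of $\Pi$ to $\mathbb R^k$, with independent centered gaussian entries of variance $1/k$. By fact A4, with positive probability,
$$|\Gamma x|\ge\|x\|/2\quad(x\in S_0),\qquad|\Gamma(x-x')|\le(1+2^{i/2})\|x-x'\|\quad(x\in S_i,\ x'\in S_{i+1},\ i\ge0).$$
Indeed, the failure probability is at most $2^je^{-2.4j}+\sum_{i\ge0}(8e^{-4})^{2^ij}<1$. Fix such a $\Gamma$.

Let $x\in K$ satisfy $\Gamma\Pi x=0$, and choose $x_i\in S_i$ within $B(2^ij)^{-\alpha}$ of $\Pi x$. Then $\Gamma x_i\to0$, so
$$\|x_0\|\le2\sum_{i\ge0}|\Gamma(x_i-x_{i+1})|\le4B\sum_{i\ge0}(1+2^{i/2})(2^ij)^{-\alpha}.$$
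The series converges, and hence $\|x\|\le C'_\alpha Bj^{-\alpha}$. Thus $\Phi$ is $(k,C'_\alpha Bj^{-\alpha})$-flat on $Y$, with $u=\Gamma\Pi\Phi$. Since $4(k+4)\le m$, theorem 3 applies with $N=1$. ∎

The last corollary gives the rate that Siegel and Xu (2024) proved, for $r=2$, with adjustable weights.

**Corollary 3.** *Let conditions i–iii and inequality 4.1 hold. Let $Y$ be a closed cube in $\mathbb R^p$, and let $\Phi:Y\to\mathcal X$ be of Hölder class $\mathcal C^s$, $s>0$. Then for all sufficiently large $m$,*
$$\|f-\operatorname{net}_c\Phi\|\le CWm^{-s/p-(1-1/r)},$$
*where $C$ and the threshold for $m$ do not depend on $f$, $W$, or $c$.*

**Proof.** Divide $Y$ into $j^p$ equal closed cubes. A walk around a spanning tree of their adjacency graph gives a chain of length at most $2j^p$. On each cube, Taylor's formula gives condition 4.2 with $\delta=O(j^{-s})$, the $u_i$ being the nonconstant monomials of degree less than $s$. Apply theorem 3 with the largest $j$ such that $8(k+4)j^p\le m$. ∎

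Neither connectedness nor the term $\beta\Phi(y_0)$ can be omitted. Take $\mathcal X=\mathbb R$, an even $n\ge4$, $c_i=(-1)^i6/n$, and $f=3/n$. If $\Phi(Y)=\{0,1\}$ and $\Phi(y_0)=0$, every network is a multiple of $6/n$. The same holds if $\Phi\equiv1$ and $\beta$ is required to be zero. In both cases the error is at least $3/n$, although one adjustable unit represents $f$ exactly.

## 5 Approximation by Perceptron Networks

We begin with the logistic function $\sigma(t)=1/(1+e^{-t})$. It is not homogeneous, so output weights cannot be absorbed into input weights. Let $\Omega\subset\mathbb R^d$ be compact, let $Y=[-R,R]^{d+1}$, and put $\Phi_\sigma(v,b)(x)=\sigma(v\cdot x+b)$. With $y_0=0$, the term $\beta\Phi_\sigma(y_0)$ is an output bias.

**Theorem 4.** *There are $C,\lambda>0$, depending only on $d$, $R$, and $\Omega$, with the following property. Let $f(x)=\int_Yw(v,b)\sigma(v\cdot x+b)\,dv\,db$ with $\|w\|_{\mathcal L^1(Y)}\le W$, and let $c$ be $(W,m)$-balanced with $m\ge20$. Then*
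$$\|f-\operatorname{net}_c\Phi_\sigma\|_{\mathcal C(\Omega)}\le CW\exp(-\lambda m^{1/d}).$$

**Proof.** The values $v\cdot x+b$ lie in a compact interval, near which $\sigma$ is analytic. By Bernstein's theorem, there are polynomials $\pi_j$ of degree at most $j$ within $C_1\theta^j$ of $\sigma$ on this interval, for some $\theta<1$. Expanding $\pi_j(v\cdot x+b)$ in monomials in $x$ gives condition 4.2 with $k=(j+1)^d$ and $\delta=C_1\theta^j$. Take the largest $j$ with $4((j+1)^d+4)\le m$, and apply theorems 1 and 3 with $N=1$ and $r=1$. ∎

Next let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $Y=S^{d-1}\times[-1,1]$. For an integer $\kappa\ge0$, put $\Phi_\kappa(e,b)(x)=(e\cdot x+b)_+^\kappa$, where $\kappa=0$ means the Heaviside function. The input weights are normalized, so homogeneity cannot be used to rescale a unit. A base point with $b=-1$ gives the zero function (almost everywhere if $\kappa=0$), so the whole output layer is frozen. Set
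$$\alpha=\frac12+\frac{2\kappa+1}{2d}.$$

We use two known results. In $\mathcal L^2(\Omega)$, the set $K$ is covered by $2^j$ balls of radius $O(j^{-\alpha})$ (Siegel & Xu, 2024). In the uniform norm, its elements are within $O(j^{-\alpha})$ of combinations of $j$ units whose coefficients have absolute sum at most one (Siegel, 2025, theorem 3).

**Theorem 5.** *Let $f$ have the form 2.1 with the units $\Phi_\kappa$ and $\|w\|_{\mathcal L^1}\le W$. Let $c$ be $(W,m)$-balanced, with $m\ge m_0(d,\kappa)$. Then*
$$\|f-\operatorname{net}_c\Phi_\kappa\|_{\mathcal L^2(\Omega)}\le C_{d,\kappa}Wm^{-\alpha},$$
*and, for $\kappa\ge1$,*
$$\|f-\operatorname{net}_c\Phi_\kappa\|_{\mathcal C(\Omega)}\le C_{d,\kappa}Wm^{-\alpha}(\log m)^{3\alpha+1}.$$

**Proof.** The set $Y$ is path-connected. The map $\Phi_\kappa$ is continuous into $\mathcal L^2(\Omega)$, and for $\kappa\ge1$ it is Lipschitz into $\mathcal C(\Omega)$. Theorem 1 gives condition ii. The two quoted results now allow us to apply corollaries 2 and 1, respectively. ∎

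The exponent $\alpha$ cannot be increased, even with unrestricted output weights (Siegel, 2025). It exceeds one when $2\kappa+1>d$.

For odd $d\ge3$, every compactly supported $f\in\mathcal C^d(\mathbb R^d)$ is an integral of Heaviside units with an explicit weight function $w_f$ (see Kainen & Kůrková, 2009, equations 5.1 and 5.2). In $\mathcal L^2(\Omega)$, units with $|b|>1$ coincide with units having $|b|=1$. So every $(W,m)$-balanced layer with $W\ge\|w_f\|_{\mathcal L^1}$ gives $\mathcal L^2(\Omega)$-error $O(Wm^{-1/2-1/(2d)})$. The same holds for any sigmoidal activation with unrestricted hidden parameters, because its dilations converge to the Heaviside function and leave the output weights unchanged.

## 6 Conclusion

For connected dictionaries, a bound on the $\mathcal L^1$-norm of the output-weight function is all one needs to know in order to choose the output layer. Any sufficiently fine layer with enough mass of both signs will do. Tuning the hidden parameters and one coefficient then recovers the optimal exponent in every norm, provided the dictionary has polynomial covering numbers.

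We do not know whether the logarithms in theorem 2 are necessary. We have not optimized the constants, and in the case $k=0$ they are worse than those of Kainen and Kůrková. The proofs use weights of both signs, so they do not settle Siegel's question on zonoids, which requires positive weights. They also rely on a fixed point, and so do not provide an efficient training algorithm.

## Appendix: Standard Facts

**A1.** A Hamming ball of radius $t/4$ in $\{0,1\}^t$ has at most $2^{h(1/4)t}\le2^{0.812t}$ points, where $h$ is the binary entropy function.

**A2** (Sauer, 1972). A family of subsets of a finite set $B$ *shatters* $V\subseteq B$ if its intersections with $V$ include every subset of $V$. A family that shatters no set of more than $v$ elements has at most $(|B|+1)^v$ members.

**A3** (Kakutani, 1941). Let $\Delta$ be a nonempty compact convex subset of a Euclidean space. Let $S$ assign to each $a\in\Delta$ a nonempty convex subset of $\Delta$. If $S$ has closed graph, then $a\in S(a)$ for some $a$.

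**A4.** Let $\Gamma$ be a matrix with $k$ rows and independent centered gaussian entries of variance $1/k$. For every unit vector $x$ and every $t>0$, the chi-square tail bounds give
$$\Pr\bigl(|\Gamma x|<1/2\bigr)\le e^{-0.3k},\qquad\Pr\bigl(|\Gamma x|>1+t\bigr)\le e^{-kt^2/2}.$$
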